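# A short proof of local convergence to the linear equilibrium in bilateral bargaining

Claude

*Autonomous unpublished manuscript*

**Abstract**

A buyer and a seller who bargain through a double auction face a continuum of equilibria. For risk-neutral traders with independent uniform priors and linear strategies, Bichler, Kohring, Oberlechner, and Pieroth proved that Neural Pseudogradient Ascent (NPGA) with exact gradients converges locally and exponentially to the linear equilibrium of the average mechanism, for every learning rate below a spectral threshold. Their proof derives the full game Jacobian and finds its eigenvalues by computer. We give a short proof that computes no ex-ante utility, Jacobian entry, or eigenvalue. It rests on one inequality: in this model, at every feasible profile with trade, the game gradient points toward the equilibrium. The same proof covers every $k$-double auction with $0<k<1$. For sufficiently small learning rates, the inequality also gives an explicit ball of convergent initializations in the average mechanism.

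*Keywords:* Double auctions, Equilibrium learning, Variational stability

## 1. Introduction

Many markets set prices by matching bids against asks. The smallest such market has one buyer, one seller, and one good. In the *$k$-double auction*, the good changes hands when the bid $b$ is at least the ask $s$, and the price is $kb+(1-k)s$. The choice $k=1/2$ is called the *average mechanism*. A trader can improve the price by misreporting, at the risk of losing the trade. Even with uniform priors this trade-off admits many Bayes-Nash equilibria (BNE), so it is natural to ask which of them traders can learn.

### 1.1. Equilibrium Computation

NPGA (Bichler et al., 2021) represents strategies by neural networks and lets all traders follow their own utility gradients simultaneously. With one neuron per trader, the strategies are linear. Bichler et al. (2023a, Proposition 1) proved that, with exact gradients, this rule converges locally to the linear BNE of the average mechanism with uniform priors and risk-neutral traders.

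Their argument integrates both ex-ante utilities in closed form, derives the sixteen entries of the game Jacobian, and checks two Hessians and a determinant. A computer then expresses the four eigenvalues in nested radicals, and the signs of their real parts are checked numerically. A theorem of Chasnov et al. (2020) completes the proof. We know of no other proof of the result.

### 1.2. Contributions

We make two contributions in this model. First, we give a self-contained proof of the convergence result, with the same range of learning rates and exponential convergence (Proposition 1). The idea is to differentiate before integrating. The marginal utility of a type who trades is a linear expression in the deviations from equilibrium, divided by the opponent's slope. After averaging over the types who trade, both traders' expressions carry the same positive factor. Completing a square then shows that the game gradient points toward the equilibrium (Lemma 1). The argument treats all $0<k<1$ at once, whereas the earlier computation has to be repeated for each $k$.

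Second, the inequality holds at every feasible linear profile with trade, however far from the equilibrium. For small learning rates this gives convergence from a ball of radius $1/12$ when $k=1/2$. It also gives convergence of the projected rule on any compact convex set of such profiles that contains the equilibrium (Proposition 2).

Section 2 reviews earlier work, Section 3 sets up the model, Section 4 states the convergence results, and Section 5 concludes. Appendices A to C contain the entire proof of Proposition 1. Appendix D proves Proposition 2.

## 2. Related Literature

Our argument draws on bargaining theory and on the theory of learning in games.

### 2.1. Bilateral Trade

Chatterjee and Samuelson (1983) derived the first-order conditions of the sealed-bid bargaining game and its linear equilibrium. The interim derivative in Appendix A is their first-order calculation, specialized to a linear opponent. Leininger et al. (1989) and Satterthwaite and Williams (1989) exhibited continua of further equilibria. The reflection that we use to treat buyer and seller alike is the one behind the symmetric equilibria of Leininger et al.

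### 2.2. Equilibrium Learning Algorithms

Monotonicity (Rosen, 1965) is the classical route to convergence of gradient dynamics. Bichler et al. (2023a) show that it fails globally in the present model, and they remark without proof that it holds near the equilibrium. A weaker condition compares each profile only with the equilibrium. This is the Minty condition or, in its strict form, *variational stability* (Mertikopoulos and Zhou, 2019). Lemma 1 is a statement of this kind.

Bichler et al. (2023b) examine the Minty condition in single-sided auctions by testing the derivative of the utility against the deviation from equilibrium, as we do here. They find that it holds in symmetric second-price auctions and fails in first-price auctions. Höhener and Bichler (2026) show that it fails in Bayesian Bertrand competition and turn to numerical Lyapunov certificates. We are not aware of an earlier proof of variational stability for bilateral bargaining with linear strategies.

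The steps from stability to convergence are standard, and we include them for completeness. Appendix C reproduces the argument for Ostrowski's theorem (Ortega and Rheinboldt, 1970, Section 10.1), which also underlies the result of Chasnov et al. (2020). Appendix D uses the usual estimate for projection methods (Facchinei and Pang, 2003).

## 3. Economic Model

We describe the game and its linear equilibrium, and then state the key inequality.

### 3.1. Preliminaries

The buyer's value $v_B$ and the seller's cost $v_S$ are independent and uniform on $[0,1]$. Fix $k\in[0,1]$. If $b\ge s$, the buyer's utility is $v_B-P$ and the seller's is $P-v_S$, where $P=kb+(1-k)s$. Otherwise both utilities are zero. Strategies are linear with positive slopes:

$$
\beta_B(v_B)=m_Bv_B+t_B,\qquad \beta_S(v_S)=m_Sv_S+t_S .
$$

Write $\theta=(m_B,t_B,m_S,t_S)$, and let $u_B(\theta)$ and $u_S(\theta)$ be the ex-ante expected utilities. The *game gradient* is

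$$
g(\theta)=\bigl(\nabla_{(m_B,t_B)}u_B(\theta),\ \nabla_{(m_S,t_S)}u_S(\theta)\bigr).
$$

We use $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm.

Let $D=m_B+t_B-t_S$ be the highest bid minus the lowest ask. Trade has positive probability exactly when $D>0$. Assumptions 1 and 2 of Bichler et al. (2023a) require $t_B\le t_S$ and $m_B+t_B\le m_S+t_S$, that is, $D\le m_B$ and $D\le m_S$. Thus every feasible profile with trade lies in the convex set

$$
\Theta=\{\theta:\ 0<D\le\min(m_B,m_S)\}.
$$

Their additional uniform bounds on slopes and intercepts will not be needed.

### 3.2. Equilibrium Analysis

The linear BNE of Chatterjee and Samuelson (1983) is

$$
\theta^*=\Bigl(\frac1{1+k},\ \frac{k(1-k)}{2(1+k)},\ \frac1{2-k},\ \frac{1-k}2\Bigr). \tag{1}
$$

For $k=1/2$ this is $(\frac23,\frac1{12},\frac23,\frac14)$. At $\theta^*$ we have $D=1/2$, so $\theta^*\in\Theta$. If $0<k<1$, then $\theta^*$ is an interior point of $\Theta$. In that case all bids and asks are positive near $\theta^*$, so a non-negativity constraint on reports is inactive there.

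### 3.3. Stability with Linear Strategies

Although the game is not monotone, its gradient points toward $\theta^*$ throughout $\Theta$.

**Lemma 1.** *Let $k\in[0,1]$. For every compact set $C\subset\Theta$ there is a $\mu>0$ such that*

$$
\langle g(\theta),\theta-\theta^*\rangle\le-\mu\,|\theta-\theta^*|^2\qquad\text{for all }\theta\in C. \tag{2}
$$

The proof is in Appendix B and uses the gradient formula derived in Appendix A.

## 4. Learning Algorithms

### 4.1. NPGA

With single-neuron networks, exact gradient feedback, and learning rate $\gamma$, NPGA is the iteration

$$
\theta_{n+1}=\theta_n+\gamma g(\theta_n). \tag{3}
$$

Its *region of attraction* $\mathcal R_\gamma(\theta^*)$ is the set of starting points whose iterates are defined and tend to $\theta^*$.

Let $J=-g'(\theta^*)$ be the game Jacobian of the costs $-u_B$ and $-u_S$. The threshold $\tilde\gamma$, which Bichler et al. (2023a) take from Chasnov et al. (2020), is the smallest $\eta>0$ with

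$$
\max_{\lambda\in\operatorname{spec}J}|1-\eta\lambda|=1 .
$$

**Proposition 1.** *Consider the $k$-double auction with $0<k<1$, two risk-neutral traders, independent uniform priors, and linear strategies. The threshold $\tilde\gamma>0$ exists, and for every $0<\gamma<\tilde\gamma$ the iteration (3) has the following properties.*

1. *If $\theta_0$ is sufficiently close to $\theta^*$, the iterates stay in $\Theta$ and converge to $\theta^*$. Hence $\mathcal R_\gamma(\theta^*)$ contains a neighborhood of $\theta^*$.*
2. *There is a $q\in(0,1)$ such that $|\theta_n-\theta^*|=O(q^n)$ for every $\theta_0\in\mathcal R_\gamma(\theta^*)$.*

The case $k=1/2$ is Proposition 1 of Bichler et al. (2023a). The proof is in Appendix C. It uses the update only near $\theta^*$, so it applies however the rule is continued outside $\Theta$.

### 4.2. Small Learning Rates

Bichler et al. (2023a) do not define the region of attraction formally. They explain their result as convergence from all sufficiently close initializations, and we have accordingly used the region of the algorithm itself. One can also consider the region of the flow $\dot\theta=g(\theta)$, but a threshold computed from $J$ alone does not in general control that region. For example, the flow of $g(x)=\sin x-2x$ attracts all of $\mathbb R$ to $0$ and has $\tilde\gamma=2$, yet the iteration with $\gamma=1$ swaps $\pi$ and $-\pi$. Part 3 below covers the region of the flow, with a bound on the learning rate that depends on the starting point.

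**Proposition 2.** *In the model of Section 3, let $C\subset\Theta$ be compact and convex with $\theta^*\in C$, and let $\Pi_C$ be the Euclidean projection onto $C$.*

1. *There are $\mu,\gamma_0>0$ such that, for $0<\gamma\le\gamma_0$ and every $\theta_0\in C$, the iteration $\theta_{n+1}=\Pi_C(\theta_n+\gamma g(\theta_n))$ satisfies*
$$
|\theta_n-\theta^*|^2\le(1-\gamma\mu)^n\,|\theta_0-\theta^*|^2 .
$$
2. *If $C$ is a closed ball centered at $\theta^*$, the same holds for the unprojected iteration (3). For $k=1/2$, one may take the radius $1/12$.*
3. *Let $0<k<1$. If the solution of $\dot\theta=g(\theta)$ from $\theta_0$ stays in the interior of $\Theta$ and tends to $\theta^*$, then (3) converges exponentially from $\theta_0$ to $\theta^*$ for all sufficiently small $\gamma>0$.*

The proof is in Appendix D.

## 5. Conclusions

With uniform priors, risk-neutral traders, and linear strategies, the game gradient points toward the linear equilibrium at every feasible profile with trade. This fact replaces the eigenvalue computation in the earlier proof and extends local convergence to all $0<k<1$. The argument uses the uniform distribution of the opponent's report and the fact that the mean square of an affine function controls its endpoint values. It makes no claim about other priors or larger networks.

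## Appendix A. First-Order Conditions with Linear Strategies

Throughout, $i\in\{B,S\}$ is a trader and $j$ is the opponent. Put $k_B=k$ and $k_S=1-k$. To treat the traders alike, define types $x_i$ and *demands* $d_i$ by

$$
x_B=1-v_B,\quad d_B=1-b,\qquad x_S=v_S,\quad d_S=s .
$$

Trade occurs when the gap $y=1-d_B-d_S=b-s$ is non-negative, and trader $i$ then earns $d_i-x_i+(1-k_i)y$. The strategies become

$$
d_i(x)=m_ix+a_i,\qquad a_B=1-m_B-t_B,\quad a_S=t_S,
$$

so that $D=1-a_B-a_S$. The equilibrium (1) becomes $d_i^*(x)=\frac{x}{1+k_i}+\frac{k_i}2$. Let $e_i=d_i-d_i^*$ be the deviation from it. This is only a change of notation: gradients are still taken with respect to $\theta$.

Fix $\theta\in\Theta$. If type $x$ of trader $i$ demands $d$, the gap is uniform on $[z-m_j,z]$, where $z=1-a_j-d$. The interim utility is therefore

$$
U_i(x,d)=\frac1{m_j}\int_{\max(z-m_j,0)}^{\max(z,0)}\bigl(d-x+(1-k_i)y\bigr)\,dy .
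$$

This function is locally Lipschitz and vanishes for $z\le0$. For $0<z<m_j$ it equals $\bigl((d-x)z+(1-k_i)z^2/2\bigr)/m_j$, and so

$$
m_j\,\partial_dU_i(x,d)=x-d+k_iz=x+k_i(1-a_j)-(1+k_i)d. \tag{A.1}
$$

The right-hand side is zero when $d=d_i^*(x)$ and $a_j=k_j/2$, because $1-k_j/2=(1+k_i)/2$.

Now take $d=d_i(x)$, so that $z=D-m_ix$, and put $\tau_i=D/m_i\in(0,1]$. For $0<x<\tau_i$ we have $0<z<D\le m_j$, and for $x>\tau_i$ we have $z<0$. Subtracting the equilibrium value from (A.1) gives

$$
\partial_dU_i(x,d_i(x))=
\begin{cases}
-\dfrac{(1+k_i)e_i(x)+k_ie_j(0)}{m_j}, & 0<x<\tau_i,\\[2mm]
0, & x>\tau_i .
\end{cases}
$$

Write $M_i[f]=\tau_i^{-1}\int_0^{\tau_i}f(x)\,dx$ for the average over the types who trade. Adding a vector $h$ to $(m_i,t_i)$ adds an affine function $\phi$ to $d_i$, and $\phi$ depends linearly on $h$. Since $U_i$ is locally Lipschitz, dominated convergence lets us differentiate $u_i=\int_0^1U_i(x,d_i(x))\,dx$ under the integral. We obtain

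$$
\langle\nabla_{(m_i,t_i)}u_i,h\rangle=-w\,M_i\Bigl[\bigl((1+k_i)e_i+k_ie_j(0)\bigr)\phi\Bigr],
\qquad w=\frac{\tau_i}{m_j}=\frac{D}{m_Bm_S}. \tag{A.2}
$$

The factor $w$ is the same for both traders. Formula (A.2) also shows that $g(\theta^*)=0$, and that on $\Theta$ each component of $g$ is a polynomial in $\theta$, $1/m_B$, and $1/m_S$.

## Appendix B. Variational Stability of the Parametrized Game

*Proof of Lemma 1.* Let $N_i=M_i[e_i^2]^{1/2}$, and write $e_i(x)=p_i+\sigma_ix/\tau_i$. Then

$$
N_i^2=p_i^2+p_i\sigma_i+\frac{\sigma_i^2}3
=\Bigl(p_i+\frac{\sigma_i}2\Bigr)^2+\frac{\sigma_i^2}{12}
=\frac{p_i^2}4+\frac{(3p_i+2\sigma_i)^2}{12}.
$$

Since $M_i[e_i]=p_i+\sigma_i/2$, it follows that

$$
|M_i[e_i]|\le N_i,\qquad |p_i|\le2N_i,\qquad |\sigma_i|\le\sqrt{12}\,N_i. \tag{B.1}
$$

In (A.2), let $h$ be trader $i$'s part of $\theta-\theta^*$, so that $\phi=e_i$. Sum over the two traders and use (B.1) and $k_B+k_S=1$:

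$$
\begin{aligned}
-\frac1w\langle g(\theta),\theta-\theta^*\rangle
&=\sum_i\Bigl((1+k_i)N_i^2+k_i\,p_j\,M_i[e_i]\Bigr)\\
&\ge(1+k_B)N_B^2+(1+k_S)N_S^2-2N_BN_S\\
&\ge(N_B-N_S)^2+\min(N_B,N_S)^2\\
&\ge\tfrac12\max(N_B,N_S)^2 .
\end{aligned}
$$

On a compact set $C\subset\Theta$, the quantities $w$, $\tau_B$, and $\tau_S$ are bounded away from zero. The vector $\theta-\theta^*$ is a fixed linear function of the differences $a_i-a_i^*=p_i$ and $m_i-m_i^*=\sigma_i/\tau_i$. By (B.1), its norm on $C$ is therefore at most a constant times $\max(N_B,N_S)$. This proves (2). $\square$

## Appendix C. Local Convergence of NPGA

*Proof of Proposition 1.* As $0<k<1$, some closed ball around $\theta^*$ lies in the interior of $\Theta$. By Appendix A, $g$ is smooth there and $g(\theta^*+h)=-Jh+o(|h|)$. Apply Lemma 1 on this ball at $\theta=\theta^*+\varepsilon h$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. This gives

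$$
\langle Jh,h\rangle\ge\mu|h|^2\qquad\text{for all }h\in\mathbb R^4 .
$$

If $\lambda$ is an eigenvalue of $J$ with unit eigenvector $h_1+\mathrm ih_2$, where $h_1,h_2\in\mathbb R^4$, then

$$
\operatorname{Re}\lambda=\langle Jh_1,h_1\rangle+\langle Jh_2,h_2\rangle\ge\mu>0 .
$$

Since $|1-\eta\lambda|^2=1-2\eta\operatorname{Re}\lambda+\eta^2|\lambda|^2$, the threshold exists and equals

$$
\tilde\gamma=\min_{\lambda\in\operatorname{spec}J}\frac{2\operatorname{Re}\lambda}{|\lambda|^2}>0 .
$$

The same identity shows that $A=I-\gamma J$ has spectral radius $\rho(A)<1$ whenever $0<\gamma<\tilde\gamma$.

Choose $\rho(A)<r<q<1$. The series $\|h\|=\sum_{n\ge0}r^{-n}|A^nh|$ converges and defines a norm with $\|Ah\|\le r\|h\|$. One step of (3) sends $\theta^*+h$ to $\theta^*+Ah+o(\|h\|)$. Hence there is a $\|\cdot\|$-ball $V\subset\Theta$ around $\theta^*$ such that

$$
\|\theta_{n+1}-\theta^*\|\le q\,\|\theta_n-\theta^*\|\qquad\text{whenever }\theta_n\in V .
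$$

An orbit that enters $V$ therefore stays in $V$ and converges at the rate $O(q^n)$. This proves part 1. Every orbit from $\mathcal R_\gamma(\theta^*)$ enters $V$ after finitely many steps, which proves part 2. $\square$

## Appendix D. Convergence for Small Learning Rates

*Proof of Proposition 2.* Take $\mu$ from Lemma 1. By Appendix A, $g$ is Lipschitz on $C$ and vanishes at $\theta^*$. So there is an $L>\mu$ with $|g(\theta)|\le L|\theta-\theta^*|$ on $C$. For $\theta\in C$ and $0<\gamma\le\gamma_0:=\mu/L^2$,

$$
|\theta+\gamma g(\theta)-\theta^*|^2\le(1-2\gamma\mu+\gamma^2L^2)\,|\theta-\theta^*|^2\le(1-\gamma\mu)\,|\theta-\theta^*|^2. \tag{D.1}
$$

Projecting onto $C$ does not increase the distance to $\theta^*$, and part 1 follows.

If $C$ is a ball centered at $\theta^*$, then (D.1) shows that the projection is never active. For $k=1/2$, the linear forms $D$, $m_B-D$, and $m_S-D$ take the values $\frac12$, $\frac16$, and $\frac16$ at $\theta^*$. Their Euclidean norms are $\sqrt3$, $\sqrt2$, and $2$. On the closed ball of radius $1/12$, the first form is thus positive and the other two are non-negative. That ball lies in $\Theta$, which proves part 2.

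For part 3, let $\vartheta(\cdot)$ be the solution of the flow. Choose a closed ball $C\subset\Theta$ centered at $\theta^*$ and a time $T$ with $\vartheta(T)$ in the interior of $C$. The iteration (3) is Euler's method for the flow, and we use its convergence theorem (Butcher, 2008, Chapter 2). For a $C^1$ vector field on an open set and a solution $\vartheta$ on $[0,T]$, the Euler iterates with $n\gamma\le T$ remain in the set for small $\gamma$, and $\max_{n\gamma\le T}|\theta_n-\vartheta(n\gamma)|\to0$ as $\gamma\to0$. Hence $\theta_{\lfloor T/\gamma\rfloor}\in C$ for all small $\gamma$, and part 2 applies from then on. $\square$

**Remark 1.** For $k\in\{0,1\}$ the equilibrium lies on the boundary of $\Theta$, which is why Proposition 1 excludes these two values. Lemma 1 and part 1 of Proposition 2 include them.
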